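# Identification of Linear Systems under Sparse Feedback Attacks – Sharp Limits of Input Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully observed, controllable linear system of fixed dimension, driven by Gaussian noise of known variance. An adversary applies an unknown linear feedback law at up to $s$ of the $T$ time steps. The nominal and attacked dynamics are contractive, and $s/T$ is known and bounded below $1/2$ by a fixed margin. We determine the minimax identification error up to constant factors. With Gaussian input it is $T^{-1/2}(1+s^2/T)^{1/3}$. Hence the square-root attack budget of Feng, Yalcin and Lavaei is exactly the range in which any estimator can attain the rate $T^{-1/2}$. We then optimize over all inputs, including adaptive ones, with the same energy and peak amplitude at most $\kappa\in[1,\sqrt T]$. The budget becomes $\kappa\sqrt T$ if the attack times are fixed in advance, and $\kappa^{1/3}\sqrt T$ if they react to the input. In both cases we find the whole minimax rate. The sum-of-norms estimator cannot exploit such inputs: its worst-case error beyond the square-root budget is at least of order $s/T$.

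## I. INTRODUCTION

The choice of input is a basic part of an identification experiment. Without attacks, the asymptotic accuracy depends on the input through its spectrum, and signals with a small peak amplitude are usually preferred [1]. Less is known about which inputs to use when an adversary interferes with the experiment.

Feng, Yalcin and Lavaei [2] raised this question while analyzing the sum-of-norms estimator of [3]. In their probabilistic model the input is Gaussian, and the adversary applies a fixed linear feedback law on a fixed set $S$ of times. They prove a null space property when $|S|^2$ is at most a small multiple of $T$. The resulting error bound does not tend to zero under persistent noise. It also leaves open whether another input or estimator would do better.

In this paper, we determine how far the accuracy in that model can be improved. We work in fixed dimension, with contractive dynamics, a controllable nominal system, known noise variance, and a known budget $|S|\le s\le p_0T$, where $p_0<1/2$. We also allow *reactive* attack times, chosen after the adversary sees the input. The table shows three special cases of the results. All inputs have the same energy budget, and each entry is sharp up to constants.

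| Input | Attack times | Rate $T^{-1/2}$ attainable | Error for $s\asymp T$ |
|---|---|---|---|
| Gaussian | fixed or reactive | iff $s=O(T^{1/2})$ | $T^{-1/6}$ |
| best with peak $\le\sqrt T$ | reactive | iff $s=O(T^{2/3})$ | $T^{-1/4}$ |
| best with peak $\le\sqrt T$ | fixed | for all $s\le p_0T$ | $T^{-1/2}$ |

The papers [4] and [5] obtained exact recovery with a constant fraction of attacks when the clean transitions are noiseless. The work [6] treats simultaneous noise and attacks. It shows that estimators based on an even, coercive convex loss can be inconsistent, and it gives a two-stage estimator whose error depends on how well attacks can be separated from noise. Our lower bound for the sum-of-norms estimator is a quantitative counterpart of the first result. Our upper bounds need no separation.

The closest statistical results concern independent samples. The work [7] finds the minimax rate for a Gaussian mean under $s$ arbitrary mean shifts, where the parametric rate also ends at a square-root budget. The exponent $1/6$ is known for two-component location mixtures [8], [9], and [10] gives minimax rates for balanced mixed regression with Gaussian design. Our theorem for Gaussian input is a dynamical analogue of these results. Designed queries for mixed regression with random labels appear in [11]. To our knowledge, the rates under energy and peak constraints, and the gap between fixed and reactive timing, are new even for static regression.

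We borrow several techniques. Moment matching and the comparison of mixtures through polynomials are used as in [9]. Polynomials that vanish on every mode underlie the algebraic identification of switched systems [12], and noise-corrected versions appear in [13]. The two-point method and the rounding of a preliminary estimate are due to Le Cam.

Sections II and III give the notation and the model. Sections IV and V state the results for Gaussian and designed inputs. Section VI describes the attacks behind the lower bounds, and Section VII constructs optimal experiments. All proofs are in the appendix.

## II. NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_n(\cdot)$ is the $n$-th largest singular value. The standard normal density is $\phi$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. We put $\psi(x)=\min\{x,1\}$.

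Positive constants $c,C$ may change between occurrences. They depend only on $n,m,\alpha,\beta,\mu,p_0$, introduced below, and on the confidence level. We write $f\asymp g$ if $cg\le f\le Cg$.

## III. PROBLEM FORMULATION

Consider the system
$$
x_{t+1}=\bar Ax_t+\bar Bu_t+\xi_t(Px_t+Qu_t)+e_t,\qquad t=0,\dots,T-1,
$$
with $x_0=0$, $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\xi_t\in\{0,1\}$. The noise $e_t\sim N(0,\mathbf I_n)$ is independent of everything up to and including $(x_t,u_t,\xi_t)$. Define
$$
z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \Theta_0=[\bar A,\bar B],\qquad \Theta_1=\Theta_0+[P,Q].
$$
Then $x_{t+1}=\Theta_{\xi_t}z_t+e_t$, and we call $\Theta_0,\Theta_1$ the *modes*. We estimate $\Theta_0$ from the states and inputs. The attack set $S=\{t:\xi_t=1\}$ and the matrices $P,Q$ are unknown.

**Assumption 1.** For given $\alpha\in(0,1)$ and $\beta,\mu>0$,
$$
\|\bar A\|,\|\bar A+P\|\le\alpha,\qquad \|\bar B\|,\|\bar B+Q\|\le\beta,\qquad \sigma_n[\bar B,\bar A\bar B,\dots,\bar A^{n-1}\bar B]\ge\mu .
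$$
Some system $\Theta_\circ$ satisfies these inequalities strictly with $P=Q=0$.

The first condition is the hypothesis $\alpha_{\max}<1$ of [2, Theorem 3]. Controllability is an addition, needed only for the upper bounds in Section V.

**Assumption 2.** We always have $|S|\le s$, where $1\le s\le p_0T$ and $p_0<1/2$ is fixed. The timing is of one of two types.

- *Fixed:* $S$ is deterministic, as in [2, Assumption 3].
- *Reactive:* $\xi_t$ is a possibly randomized function of the history up to and including $x_t$ and $u_t$.

The *Gaussian input* has independent $u_t\sim N(0,\mathbf I_m)$. Other noise and input variances reduce to this case by rescaling.

**Definition 1.** Let $1\le\kappa\le\sqrt T$. An input policy, possibly randomized and dependent on past observations, is *$\kappa$-admissible* if on every trajectory
$$
\sum_{t<T}\|u_t\|^2\le mT,\qquad \max_{t<T}\|u_t\|_\infty\le\kappa .
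$$

The *minimax error* is the infimum of all $r$ for which some allowed input and some estimator $\hat\Theta$ satisfy
$$
\mathbb P(\|\hat\Theta-\Theta_0\|\ge r)\le 1/4
$$
for every system and attack in the class. The experiment may depend on $s$ and on the constants above. We write $\mathcal R_G$ for the minimax error with Gaussian input. For $\kappa$-admissible inputs we write $\mathcal R_{\rm fix}$ or $\mathcal R_{\rm react}$, according to the timing.

Throughout, $T$ exceeds a sufficiently large constant, and
$$
p=s/T,\qquad \theta=s/\sqrt T .
$$
All bounds are uniform in $s$ and $\kappa$. The upper bounds remain valid when $1/4$ is replaced by any fixed positive probability.

## IV. THE GAUSSIAN-INPUT CASE

This section studies the input used in [2].

**Theorem 1.** Under Assumptions 1 and 2, for either type of timing,
$$
\mathcal R_G\asymp T^{-1/2}\big(1+\theta^{2/3}\big).
$$

Thus consistent identification is possible with a constant fraction of attacks, however close the two modes are. The attack-free rate $T^{-1/2}$ is attainable exactly when $s^2=O(T)$. This is a statement about accuracy, and does not say that the same budget is necessary for the null space property.

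The estimator of [2], with no constraint on the disturbances, minimizes
$$
\mathcal L(\Theta)=\sum_{t<T}\|x_{t+1}-\Theta z_t\| .
$$
The next theorem shows that no choice of input carries it past the square-root budget.

**Theorem 2.** Let $C\sqrt T\le s\le p_0T$, with $C$ sufficiently large. For the Gaussian input, and for each $\kappa$-admissible policy, there are a system satisfying Assumption 1 and a fixed set $S$ with $|S|\le s$ such that, with probability at least $1/2$, every minimizer $\hat\Theta$ of $\mathcal L$ satisfies
$$
\|\hat\Theta-\Theta_0\|\ge c\,s/T .
$$

## V. THE DESIGNED-INPUT CASE

We now optimize the input and the estimator together.

**Theorem 3.** Under Assumptions 1 and 2,
$$
\mathcal R_{\rm fix}\asymp T^{-1/2}\Big(1+(\theta/\kappa)^{2/3}\Big).
$$

The optimal input spends a constant share of its energy in short bursts at random times. Bursts magnify the difference between the modes, and a fixed attack set meets only about a fraction $p$ of the burst times.

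A reactive adversary can attack every burst. However, it is committed to one feedback law, so attacking a large burst reveals that law. The next theorem gives the outcome of this trade-off.

**Theorem 4.** Under Assumptions 1 and 2,
$$
\mathcal R_{\rm react}\asymp T^{-1/2}\max\left\{1,\ \Big(\frac\theta\kappa\Big)^{2/3},\ \Big(\frac{\theta^2}\kappa\Big)^{2/7},\ \Big(\frac{\theta^3}\kappa\Big)^{1/6},\ \Big(\frac{\theta^3}{\sqrt T}\Big)^{1/4}\right\}. \tag{1}
$$

**Remark 1.** The rate $T^{-1/2}$ is attainable if and only if $s=O(\kappa\sqrt T)$ for fixed timing, and if and only if $s=O(\kappa^{1/3}\sqrt T)$ for reactive timing. For bounded $\kappa$, both theorems reduce to the rate of Theorem 1. Improving on the Gaussian input therefore requires a growing peak amplitude.

**Remark 2.** The lower bounds cover closed-loop policies. The upper bounds use open-loop inputs with at most three amplitude levels. Hence feedback in the experiment improves only constants.

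## VI. INDISTINGUISHABLE ATTACKS

The lower bounds perturb one entry of $\bar B$. Under one hypothesis the perturbation is $0$ at clean times and $\ell$ at attack times. Under the other it is $r$ at clean times and $-b$ at attack times. The next lemma chooses attack probabilities that make the hypotheses hard to distinguish when the corresponding input coordinate equals $v$.

**Lemma 1.** Let $r,b>0$ and $\ell\ge2r$. Let $\{0,r\}\subseteq\mathcal N\subseteq\{-b,0,r,\ell\}$, and put
$$
j=|\mathcal N|-1,\qquad \Pi=\prod_{a\in\mathcal N\setminus\{0\}}|a| .
$$
There are probability measures $\nu_0$ on $\mathcal N\cap\{0,\ell\}$ and $\nu_1$ on $\mathcal N\cap\{-b,r\}$ with
$$
\nu_0(\ell)\le 2r/\ell,\qquad \nu_1(-b)\le r/b,
$$
such that, for every real $v$, the densities $q_i(w)=\int\phi(w-av)\,d\nu_i(a)$ satisfy
$$
\mathrm{KL}(q_0\|q_1)\le C\,\Pi^2v^{2j}e^{CL^2},\qquad L=|v|\max_{a\in\mathcal N}|a| .
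$$

With fixed timing, we use one node set $\mathcal N$ throughout. With reactive timing, the node set changes with the size of the input. Together with an attack whose law is shared by both hypotheses, this produces the last three terms of (1).

## VII. OPTIMAL EXPERIMENTS

Put $\gamma=(1-2p_0)/20$ and $n_0=\lceil4n/\gamma\rceil$, and fix $\eta\in(0,1)$.

A *record* is a set $I$ of times that is a disjoint union of intervals of length at least $n_0$. Its size $N=|I|$ is at least a large constant $N_0$, and its *level* is $\lambda=\lambda_I=\sqrt{T/N}$. Each record carries a number $\rho\in(0,1]$, intended as a bound on its fraction of attacks. It is *light* if $\rho\le p_0+\gamma$.

A design consists of at most three records, chosen before the experiment. One of them is the full horizon, with $\rho=p$. The input is
$$
u_t=\tfrac12\max\{\lambda_I:t\in I\}\;g_t, \tag{2}
$$
where the $g_t$ are independent and uniform on $[-1,1]^m$. Its energy is at most $3mT/4$, so it is $\kappa$-admissible if all levels are at most $\kappa$. With Gaussian input we use only the full horizon.

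**Definition 2.** Given constants $R\ge1\ge\tau>0$, a record is *rich* if, for every unit vector $v$, all but at most $\gamma N$ of its times satisfy
$$
\|z_t\|\le R\lambda\quad\text{and}\quad |v^Tz_t|\ge\tau\lambda .
$$

Richness is a property of the observed data. By taking a top singular vector, we may replace the second inequality with $\|Dz_t\|\ge\tau\lambda\|D\|$ for any given matrix $D$.

**Lemma 2.** There are constants $R,\tau,\delta_0$ such that, for all large $N_0$, the following holds with probability at least $1-\eta$. The full horizon is rich, and if $\|\Theta_1-\Theta_0\|\le\delta_0$, then all records are rich.

For each record we form a preliminary estimate, using constants $R_1,R_2$ supplied by Lemma 3 below. Maximize over $\Theta$ the number of $t\in I$ with $\|x_{t+1}-\Theta z_t\|\le R_1$. Round the entries of a maximizer to multiples of $1/\lambda$, and call the result $\tilde\Theta$.

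Choose an integer $J\ge1$ with $(1-\tau^2/R^2)^J\le\gamma$. Choose $K\ge2$ so that $\omega(a)=e^{-\|a\|^2/(2K)}\ge1-\gamma$ whenever $\|a\|\le RR_2$. Let $\mathcal F$ be the finite set of functions $f(a,\zeta)$ obtained by multiplying $\omega(a)$ by a monomial of degree at most $3$ in $a\in\mathbb R^n$ and at most $6J$ in $\zeta\in\mathbb R^{n+m}$.

As a function of $a$, each $f\in\mathcal F$ is a linear combination of derivatives of the $N(0,K\mathbf I_n)$ density. Replacing that density by the $N(0,(K-1)\mathbf I_n)$ density gives a function $f^\sharp$. It is bounded for $\|\zeta\|\le1$ and satisfies
$$
\mathbb Ef^\sharp(a+e_t,\zeta)=f(a,\zeta). \tag{3}
$$
Put $\zeta_t=z_t/(R\lambda)$ and $I'=\{t\in I:\|\zeta_t\|\le1\}$.

**Definition 3.** A pair of matrices $(V_0,V_1)$ is *compatible* with a record if there are labels $\xi'_t\in\{0,1\}$, $t\in I$, with at most $\rho N$ ones, such that for all $f\in\mathcal F$,
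$$
\Big|\sum_{t\in I'}\Big[f^\sharp(x_{t+1}-\tilde\Theta z_t,\zeta_t)-f\big((V_{\xi'_t}-\tilde\Theta)z_t,\zeta_t\big)\Big]\Big|\le C_0\sqrt N. \tag{4}
$$

**Lemma 3.** There are constants $R_1,R_2,C_0$ such that, with probability at least $1-\eta$, every rich record with at most $\rho N$ attacks has the following properties.

1. Some mode $\Omega\in\{\Theta_0,\Theta_1\}$, called the *anchor*, is used at least $N/5$ times in the record and satisfies $\|\tilde\Theta-\Omega\|\le R_2/\lambda$. For a light record we may, and do, take $\Omega=\Theta_0$.
2. The pair $(\Theta_0,\Theta_1)$ is compatible with the record, using the true labels.

Call a record *good* if it is rich, has at most $\rho N$ attacks, and has these two properties.

For a matrix $W\ne\Omega$, put $d_W=\|\Omega-W\|$ and $D=(\Omega-W)/d_W$, and define
$$
F_W(M,\zeta)=\frac{\langle(M-W)\zeta,D\zeta\rangle}{d_W}\sum_{i=0}^{J-1}\big(1-\|D\zeta\|^2\big)^i .
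$$
For $\|\zeta\|\le1$, this function is affine and $(J/d_W)$-Lipschitz in $M$, and
$$
F_W(W,\zeta)=0,\qquad F_W(\Omega,\zeta)=1-(1-\|D\zeta\|^2)^J\in[0,1]. \tag{5}
$$

**Lemma 4.** Let $(V_0,V_1)$ be compatible with a good record. Let $\mathcal W$ be a list of at most three matrices different from $\Omega$, and put $H=\prod_{W\in\mathcal W}F_W$. Assume one of the following.

- (a) $\mathcal W$ lists the three members of $(\Theta_0,\Theta_1,V_0,V_1)$ other than the anchor.
- (b) The record is light, $V_0\in\mathcal W$, and $H(\Theta_1,\zeta)$ and $H(V_1,\zeta)$ lie within $\gamma/\rho$ of $[0,1]$ for all $\|\zeta\|\le1$.

Then $\prod_{W\in\mathcal W}\psi(\lambda d_W)\le CN^{-1/2}$, where $C$ does not depend on $N_0$.

The next proposition combines three records. The third may be attacked at every step.

**Proposition 1.** Let $I_1,I_2,I_3$ be good records, not necessarily distinct, with levels $\lambda_i$ and attack bounds $\rho_i$. Suppose that $I_1,I_2$ are light and $\rho_1\le\rho_2$. If $(V_0,V_1)$ is compatible with all three, then $r=\|V_0-\Theta_0\|$ satisfies
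$$
r\cdot\min\left\{\psi\Big(\frac{\lambda_2r}{\rho_1}\Big),\ \psi\Big(\frac{\lambda_3r}{\rho_1}\Big)\psi\Big(\frac{\lambda_3r}{\rho_2}\Big)\right\}\le CT^{-1/2}. \tag{6}
$$
In particular, compatibility with one good light record gives
$$
r\le CT^{-1/2}\Big(1+(\rho\sqrt T/\lambda)^{2/3}\Big). \tag{7}
$$

**The estimator.** If all records are rich, choose a pair compatible with all of them. Otherwise, choose a pair that is compatible with the full horizon and has $\|V_1-V_0\|\ge\delta_0$. Output $\hat\Theta=V_0$, or zero if no such pair exists.

## VIII. CONCLUSION

We found the minimax identification error for the contractive feedback-attack model of [2], with Gaussian input and, for controllable systems, with the best input under energy and peak constraints. For the rate $T^{-1/2}$, the square-root budget cannot be exceeded with Gaussian or bounded inputs, or with the sum-of-norms estimator. It can be exceeded by changing both the input and the estimator, and the gain depends on whether the adversary sees the input before deciding to attack. We have not optimized the dependence on the dimension, and our estimator requires a nonconvex search. Both points are left for future work.

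## REFERENCES

[1] L. Ljung, *System Identification: Theory for the User*, 2nd ed., Prentice Hall, 1999, Ch. 13.

[2] H. Feng, B. Yalcin and J. Lavaei, "Learning of dynamical systems under adversarial attacks – null space property perspective," arXiv:2210.01421.

[3] H. Feng and J. Lavaei, "Learning of dynamical systems under adversarial attacks," *IEEE CDC*, 2021.

[4] B. Yalcin, H. Zhang, J. Lavaei and M. Arcak, "Exact recovery for system identification with more corrupt data than clean data," arXiv:2305.10506.

[5] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator," arXiv:2410.03218.

[6] J. Kim and J. Lavaei, "System identification under noise and attack regimes: Agnostic and composite robustness," arXiv:2602.07288.

[7] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

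[8] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[9] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[10] Y. Chen, X. Yi and C. Caramanis, "A convex formulation for mixed regression with two components: Minimax optimal rates," arXiv:1312.7006.

[11] A. Mazumdar and S. Pal, "Recovery of sparse signals from a mixture of linear samples," *ICML*, 2020.

[12] R. Vidal, S. Soatto, Y. Ma and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," *IEEE CDC*, 2003.

[13] S. Hojjatinia, C. M. Lagoa and F. Dabbene, "Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets," arXiv:1908.11713.

## APPENDIX

Assumption 1 gives $\|x_{t+1}\|\le\alpha\|x_t\|+\beta\|u_t\|+\|e_t\|$. By Young's convolution inequality, every input and attack considered here therefore satisfies
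$$
\mathbb E\sum_{t<T}\|z_t\|^2\le CT. \tag{8}
$$

### A. Proof of Lemma 1

The divided difference on $\mathcal N$ has weights $w_a=\prod_{a'\in\mathcal N\setminus\{a\}}(a-a')^{-1}$. They alternate in sign and sum to zero. Hence their absolute values have the same total $Z$ on $\mathcal N\cap\{0,\ell\}$ as on $\mathcal N\cap\{-b,r\}$, and $Z\ge|w_0|=1/\Pi$. Define $\nu_0,\nu_1$ by the masses $|w_a|/Z$. When the respective nodes are present,
$$
\nu_0(\ell)\le\frac{|w_\ell|}{|w_0|}\le\frac r{\ell-r}\le\frac{2r}\ell,\qquad \nu_1(-b)\le\frac{|w_{-b}|}{|w_r|}\le\frac rb .
$$
The mean value theorem for divided differences gives
$$
|q_0(w)-q_1(w)|\le\Pi|v|^j\sup_{|h|\le L}|\phi^{(j)}(w-h)|\le C\,\Pi|v|^j(1+|w|+L)^3e^{L|w|}\phi(w).
$$
Also, $q_1(w)\ge e^{-L|w|-L^2/2}\phi(w)$. The claim follows from $\mathrm{KL}(q_0\|q_1)\le\int(q_0-q_1)^2/q_1$. ∎

### B. Proof of the Lower Bounds in Theorems 1, 3 and 4

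We begin with Theorem 4. Let $y$ be the maximum in (1). Put $k=16(1+m)$ and, for a small constant $\varepsilon\le1$,
$$
r=\frac{\varepsilon y}{k\sqrt T},\qquad \ell=\frac{kr}p=\frac{\varepsilon y}\theta .
$$
Let $\Theta(a)$ be $\Theta_\circ$ with $a$ added to the $(1,1)$ entry of its input matrix. Hypothesis 0 has modes $(\Theta(0),\Theta(\ell))$, and hypothesis 1 has modes $(\Theta(r),\Theta(-b))$.

At time $t$, the adversary reads the first coordinate $v$ of $u_t$ and chooses a node set $\mathcal N$. Using a fresh coin, it attacks with probability $\nu_0(\ell)$ under hypothesis 0 and $\nu_1(-b)$ under hypothesis 1. We ignore the budget for now. We will arrange that, for $|v|\le\kappa$,
$$
\text{each attack probability}\le\frac{2p(1+v^2)}k,\qquad \Pi|v|^j\le \frac{Cr|v|}y,\qquad L\le C, \tag{9}
$$
with $C$ independent of $\varepsilon$.

*Case 1: $y=1$.* Use $\mathcal N=\{0,r\}$. No attacks occur, so we take $P=Q=0$. Since $r\kappa\le1$, (9) holds.

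*Case 2: $y=(\theta/\kappa)^{2/3}\ge1$.* Take $b=\ell$ and always use all four nodes. Then $L\le\ell\kappa=\varepsilon y^{-1/2}$ and $\Pi|v|^3\le r|v|(\ell\kappa)^2\le r|v|/y$. Both attack probabilities are at most $2p/k$.

In the remaining cases, $y=(\theta/\lambda)^{1/2}$, where
$$
\lambda=\min\big\{(\kappa^4/\theta)^{1/7},\ \kappa^{1/3},\ p^{-1/2}\big\}.
$$
Thus $\ell\lambda=\varepsilon/y$, and the node set $\{0,r,\ell\}$ satisfies (9) whenever $|v|\le\sqrt k\,\lambda$. Put $b=\ell/\lambda^2$. Since $p\lambda^2\le1$, we have $b\ge r$. For $|v|>\lambda$, we also have $r/b=p\lambda^2/k\le pv^2/k$.

*Case 3: $\lambda=(\kappa^4/\theta)^{1/7}$.* Use $\{0,r,\ell\}$ for $|v|\le\lambda$, and all four nodes otherwise. Here $\kappa=\lambda^2\sqrt y$ and $(\theta/\kappa)^{2/3}=y\lambda^{-2/3}$. Maximality of $y$ gives $\lambda\ge1$, so $b\le\ell$. The inequality $\lambda^3\le\kappa$ gives $\lambda\le\sqrt y$. For the four-node set, therefore,
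$$
L\le\ell\kappa=\varepsilon\lambda/\sqrt y\le1,\qquad \Pi|v|^3\le r|v|(\ell\kappa/\lambda)^2\le r|v|/y .
$$

*Case 4: $\lambda=\kappa^{1/3}$.* Use $\{0,r,\ell\}$ for $|v|\le\lambda$, and $\{-b,0,r\}$ otherwise. For the latter set, $L\le b\kappa=\varepsilon/y$ and $\Pi v^2\le r|v|/y$.

*Case 5: $\lambda=p^{-1/2}$.* Change the attacked mode of hypothesis 1 to $\Theta(\ell)$. For $|v|\le\sqrt k\,\lambda$, use $\{0,r,\ell\}$, so that hypothesis 1 does not attack. For larger $|v|$, attack surely under both hypotheses. The first bound in (9) then holds because $1\le pv^2/k$. The other two are not needed, since the transition laws coincide.

In every case the perturbations used are at most $\varepsilon$ in size. Both hypotheses therefore satisfy Assumption 1 for small $\varepsilon$.

The input policy is the same under both hypotheses. By the chain rule, Lemma 1 and (9), the divergence between the laws of the observed data is at most
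$$
Cr^2y^{-2}\,\mathbb E\sum_t\|u_t\|^2\le C\varepsilon^2 .
$$
For small $\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/8$. Any estimator thus has error at least $r/2$ with probability at least $7/16$ under one of the hypotheses.

By (9), $\mathbb E|S|\le s/8$. Hence the event that the error is at least $r/2$ and $|S|\le s$ has probability at least $5/16>1/4$. Modify the adversary so that it stops when its budget is exhausted. The trajectories in this event are unchanged, which proves the lower bound in Theorem 4.

For Theorem 3, take $y=\max\{1,(\theta/\kappa)^{2/3}\}$ and use Cases 1 and 2. There the labels are independent and identically distributed, and can be drawn before the experiment. Averaging over $S$ gives a fixed set with $|S|\le s$ and error probability above $1/4$.

For Theorem 1, use the same two cases with the parameters for $\kappa=1$. The bound $L\le C$ is replaced by $\mathbb E[v^{2j}e^{C\varepsilon^2v^2}]\le C$, which holds for standard normal $v$ and small $\varepsilon$. The expected divergence per step is again at most $Cr^2/y^2$. Fixed timing is a special case of reactive timing, so the bound covers both. ∎

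### C. Proof of Lemma 2

Condition on the choice of records. By (8), with probability at least $1-\eta/2$,
$$
\sum_{t<T}\|z_t\|^2\le C_1T=C_1N\lambda^2 .
$$
Choose $R\ge1$ with $R^2\ge4C_1/\gamma$. Then at most $\gamma N/4$ times of a record have $\|z_t\|>R\lambda$. Call $t$ *interior* if $t-n,\dots,t\in I$. At most $\gamma N/4$ times of the record are not interior.

For the full horizon, put $\tilde z_t=z_t$. For the other records, put
$$
\tilde z_t=\begin{bmatrix}\bar A^nx_{t-n}+\sum_{j=1}^n\bar A^{j-1}(\bar Bu_{t-j}+e_{t-j})\\ u_t\end{bmatrix}.
$$
Let $\mathcal G_t$ be the history up to $x_t$, excluding $u_t$. We claim that, for interior $t$ and every unit vector $v=(v_x,v_u)$,
$$
\mathbb P\big(|v^T\tilde z_t|\le3\tau\lambda\mid\mathcal G_{t-n}\big)\le C_2\tau, \tag{10}
$$
with $C_2$ independent of $\tau$.

For the full horizon, condition further on the history through $\xi_{t-1}$. The remaining random term $v_x^Te_{t-1}+v_u^Tu_t$ has a bounded density, both for (2) and for the Gaussian input.

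For the other records, $v^T\tilde z_t$ is affine in the independent coordinates of $u_{t-n},\dots,u_t$ and the noise. By controllability, the input coefficients have norm at least $\min\{\mu,1\}$. Each input coordinate is uniform on an interval of length at least $\lambda$. The conditional density is therefore at most $C/\lambda$, and (10) follows.

Fix $\tau\le1$ with $C_2\tau\le\gamma/8$, and take a finite $(\tau/R)$-net of the unit sphere. Center the indicators of the events in (10) by their conditional means. Centered indicators more than $n$ steps apart are orthogonal, so their sum has variance at most $(2n+1)N$. For large $N_0$, Chebyshev's inequality shows that, with probability at least $1-\eta/2$, these events occur at most $\gamma N/4$ times for every net vector and every record.

If $\|\Theta_1-\Theta_0\|\le\delta_0$, then $\|z_t-\tilde z_t\|\le\delta_0\sum_{j=1}^n\|z_{t-j}\|$. Hence
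$$
\sum_t\|z_t-\tilde z_t\|^2\le n^2\delta_0^2C_1N\lambda^2 .
$$
For small $\delta_0$, at most $\gamma N/4$ interior times have $\|z_t-\tilde z_t\|>\tau\lambda$. For the full horizon there are none, whatever $\Theta_1$ is.

Given a unit vector $v$, choose a nearest net vector and discard the four exceptional sets. The remaining times satisfy $\|z_t\|\le R\lambda$ and $|v^Tz_t|\ge3\tau\lambda-\tau\lambda-\tau\lambda$. ∎

### D. Proof of Lemma 3

Call $t$ *quiet* if $\|e_t\|\le R_1$. By Markov's inequality, for large $R_1$, with probability at least $1-\eta/2$ each record has at most $\gamma N$ times that are not quiet. Let $\Theta'$ be the maximizer before rounding. Say that it *fits* $t$ if $\|x_{t+1}-\Theta'z_t\|\le R_1$.

In a light record, at least $(1-\rho-\gamma)N$ times are clean and quiet, so $\Theta'$ fits at least that many times. It therefore fits at least $(1-2\rho-2\gamma)N>\gamma N$ clean quiet times. Take $\Omega=\Theta_0$.

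In any other record, comparison with the more frequent mode shows that $\Theta'$ fits at least $(1/2-2\gamma)N$ quiet times. At least $(1/4-\gamma)N\ge N/5>\gamma N$ of these use the same mode. Call that mode $\Omega$.

In both cases, $\|(\Theta'-\Omega)z_t\|\le2R_1$ at more than $\gamma N$ times. Richness gives $\|\Theta'-\Omega\|\le2R_1/(\tau\lambda)$, and property 1 follows after rounding.

It follows that $\tilde\Theta$ belongs to the set of lattice points within $R_2/\lambda$ of $\Theta_0$ or $\Theta_1$. This set is deterministic and has bounded cardinality. For each of its points, (3) shows that the summands of (4), with the true modes and labels, are bounded martingale differences. Chebyshev's inequality and a union bound over these points, $\mathcal F$ and the records give property 2 for large $C_0$, except with probability $\eta/2$. ∎

### E. Proof of Lemma 4

Define
$$
G(M,\zeta)=\omega\big(R\lambda(M-\tilde\Theta)\zeta\big)H(M,\zeta),\qquad
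\Delta=\sum_{t\in I'}\big[G(\Theta_{\xi_t},\zeta_t)-G(V_{\xi'_t},\zeta_t)\big].
$$
With $a=R\lambda(M-\tilde\Theta)\zeta$, we have
$$
(M-W)\zeta=\frac a{R\lambda}+(\tilde\Theta-W)\zeta,\qquad \|\tilde\Theta-W\|\le d_W+\frac{R_2}\lambda .
$$
Thus $F_W$ is a polynomial of degree at most $1$ in $a$ and $2J$ in $\zeta$, with coefficients bounded by $C(1+1/(\lambda d_W))\le C/\psi(\lambda d_W)$. So $G$ is a linear combination of members of $\mathcal F$. Applying (4) to both pairs gives
$$
|\Delta|\le C\sqrt N\prod_{W\in\mathcal W}\psi(\lambda d_W)^{-1}.
$$
It remains to show that $\Delta\ge cN$.

By (5), $G(\Omega,\zeta_t)\ge0$ on $I'$. By richness and the choice of $J$ and $K$, all but $3\gamma N$ times of $I$ belong to $I'$ and satisfy $G(\Omega,\zeta_t)\ge(1-\gamma)^4\ge1-4\gamma$.

In case (a), $G$ vanishes at the other three matrices. Hence
$$
\Delta\ge(1/5-3\gamma)(1-4\gamma)N\ge N/25 .
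$$

In case (b), $G$ vanishes at $V_0$. Since $0\le\omega\le1$, its values at $\Theta_1$ and $V_1$ lie in $[-\gamma/\rho,\,1+\gamma/\rho]$. Each labeling has at most $\rho N$ ones, so
$$
\frac\Delta N\ge(1-\rho-3\gamma)(1-4\gamma)-\gamma-(\rho+\gamma)\ge1-2\rho-9\gamma\ge9\gamma .
$$
None of the constants used depends on $N_0$. ∎

### F. Proof of Proposition 1

Assume $r>0$, and let $N_i=|I_i|$. Put
$$
c_1=\frac\gamma J,\qquad c_2=\frac{c_1\gamma}{6J^2},\qquad g=\frac{c_2r}{\rho_2}.
$$
Name the matrices $\Theta_1,V_1$ as $W_1,W_2$, so that $W_2$ is at least as far as $W_1$ from the set $\{\Theta_0,V_0\}$.

*Case 1: $W_2$ is within $c_1r/\rho_1$ of $\{\Theta_0,V_0\}$.* On $I_1$, take $H=F_{V_0}$. It is $(J/r)$-Lipschitz and lies in $[0,1]$ at $\Theta_0$ and $V_0$. Lemma 4(b) applies and gives
$$
\psi(\lambda_1r)\le CN_1^{-1/2}. \tag{11}
$$

In the other cases, $W_2$ is farther than $c_1r/\rho_1\ge g$ from both $\Theta_0$ and $V_0$. Put $d=\|W_2-\Theta_0\|$.

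*Case 2: $W_1$ is within $g$ of one of $\Theta_0,V_0,W_2$.* On $I_2$, take $H=F_{V_0}F_{W_2}$, which lies in $[0,1]$ at these three points. Since $r\le d/c_1$ and $g\le d$, all four matrices lie in the ball of radius $2d/c_1$ about $\Theta_0$. On that ball,
$$
|F_{V_0}|\le\frac{3Jd}{c_1r},\qquad |F_{W_2}|\le\frac{3J}{c_1},
$$
so $H$ is $6J^2/(c_1r)$-Lipschitz there. Hence $H(W_1,\zeta)$ is within $\gamma/\rho_2$ of $[0,1]$. Lemma 4(b) gives
$$
\psi(\lambda_2r)\,\psi(\lambda_2r/\rho_1)\le CN_2^{-1/2}. \tag{12}
$$

*Case 3: neither of the above holds.* Apart from $\|\Theta_0-V_0\|=r$, all pairwise distances among the four matrices are at least $g\ge c_2r$, and their diameter is at least $d$. From any one of them, the distances to the other three, in increasing order, are therefore at least $c_2r$, $g$ and $d/2$. Whichever mode anchors $I_3$, Lemma 4(a) gives
$$
\psi(\lambda_3r)\,\psi(\lambda_3r/\rho_2)\,\psi(\lambda_3r/\rho_1)\le CN_3^{-1/2}. \tag{13}
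$$

If $\lambda_ir\ge1$ in the applicable inequality among (11)–(13), its left side equals $1$. This is impossible once $N_0$ is large. Hence $\psi(\lambda_ir)=\lambda_ir$, and (6) follows from $\lambda_i\sqrt{N_i}=\sqrt T$.

Taking three copies of one record gives $r\,\psi(\lambda r/\rho)^2\le CT^{-1/2}$, which implies (7). ∎

### G. Proof of the Upper Bounds in Theorems 1, 3 and 4

In each design below, all records have at most $\rho N$ attacks with probability at least $1-\eta$. We work on this event and on those of Lemmas 2 and 3. Together they have probability at least $1-3\eta$. Write $r=\|\hat\Theta-\Theta_0\|$, and assume $r>0$.

Suppose first that some record is not rich. By Lemma 2, $\|\Theta_1-\Theta_0\|>\delta_0$. The full horizon is good, so the true pair is eligible and the estimator finds a pair. By (7), $r\le CT^{-1/6}\le\min\{1,\delta_0/2\}$. Both $\Theta_1$ and $V_1$ are then at least $\delta_0/2$ from $\Theta_0$. Lemma 4(a) on the full horizon gives $r\le CT^{-1/2}$, which suffices for all three theorems.

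We may therefore assume that all records are good. The estimator then finds a pair compatible with all of them.

*Theorem 1.* Apply (7) to the full horizon, where $\lambda=1$ and $\rho=p$.

*Theorem 3.* If $\kappa\le2$, use (2) with only the full horizon, and apply (7). Otherwise, divide the horizon into $\lfloor T/n_0\rfloor$ blocks of length $n_0$, ignoring the remainder. For a large constant $M_0$, sample
$$
M=\max\{M_0,\lceil T/(n_0\kappa^2)\rceil\}
$$
blocks uniformly without replacement. Their union is the second record. Since $\kappa\le\sqrt T$, its level lies in $[c\kappa,\kappa]$.

The set $S$ is fixed, so the fraction of attacks in this record has mean at most $pT/(T-n_0)$ and variance at most $1/M$. By the inequalities of Markov and Chebyshev, with probability at least $1-\eta$ it is at most
$$
\rho=\min\{4p/\eta,\ p_0+\gamma\}.
$$
With this $\rho$ the record is light, and (7) gives the claim.

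*Theorem 4.* Put
$$
\lambda=\max\Big\{1,\ \min\big\{(\kappa^4/\theta)^{1/7},\ \kappa^{1/3},\ (p_0/p)^{1/2}\big\}\Big\},
$$
and use three records:

- $I_1$ is the full horizon, with $\rho_1=p$.
- $I_2$ consists of the first $\lceil T/\lambda^2\rceil\ge T^{2/3}$ times, with $\rho_2=p\lambda^2\le p_0$.
- $I_3$ consists of the first $\max\{N_0,\lceil T/\kappa^2\rceil\}$ times, with $\rho_3=1$.

The three attack bounds hold surely. All levels are at most $\kappa$, with $\lambda_2\asymp\lambda$ and $\lambda_3\asymp\kappa$. For $y=r\sqrt T$, inequality (6) becomes
$$
y\cdot\min\left\{1,\ \frac{\lambda y}\theta,\ \frac{\kappa y}{\theta\lambda^2},\ \frac{\kappa^2y^2}{\theta^2\lambda^2}\right\}\le C .
$$
Therefore,
$$
y\le C\left[1+\Big(\frac\theta\lambda\Big)^{1/2}+\Big(\frac{\theta\lambda^2}\kappa\Big)^{1/2}+\Big(\frac{\theta\lambda}\kappa\Big)^{2/3}\right].
$$
The second term is at most a constant times the largest of the last three terms of (1). The third term is at most the second, because $\lambda\le\kappa^{1/3}$. The fourth is at most the second if $\lambda\le(\kappa^4/\theta)^{1/7}$. Otherwise $\lambda=1$, and it equals $(\theta/\kappa)^{2/3}$. This proves the upper bound in (1). ∎

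### H. Proof of Theorem 2

Let $E\in\mathbb R^{n\times(n+m)}$ have a $1$ in position $(1,1)$ and zeros elsewhere. Take $\Theta_0=\Theta_\circ$ and $\Theta_1=\Theta_\circ+\delta E$, with a constant $\delta>0$ small enough for Assumption 1. Draw the labels independently in advance, with $\mathbb P(\xi_t=1)=q=p/10$. Let $v_t$ be the first coordinate of $x_t$.

The function $g(b)=\mathbb E\|e_0+(b,0,\dots,0)^T\|$ is smooth, even and convex. It satisfies $g''\le1$ and $g'(b)>0$ for $b>0$. Fix $0<h\le\delta/2$. Given the history through $z_t$, the $t$-th summand of $\mathcal L(\Theta_0+hE)-\mathcal L(\Theta_0)$ has mean
$$
(1-q)\big[g(hv_t)-g(0)\big]+q\big[g((\delta-h)v_t)-g(\delta v_t)\big]\le \tfrac12h^2v_t^2-qh|v_t|\,g'(\delta|v_t|/2).
$$
The summand itself is at most $h|v_t|$ in absolute value. For $t\ge1$, the Gaussian noise makes the conditional probability of $|v_t|\ge1$, given the history through $\xi_{t-1}$, greater than $0.3$.

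By (8) and the inequalities of Markov and Chebyshev, with probability at least $0.9$ we have $\sum_tv_t^2\le CT$, at least $T/4$ times satisfy $|v_t|\ge1$, and the centered summands add up to at most $Ch\sqrt T$. Then
$$
\mathcal L(\Theta_0+hE)-\mathcal L(\Theta_0)\le Ch^2T-cqhT+Ch\sqrt T .
$$
Take $h$ to be a small constant multiple of $q$. Since $q\sqrt T$ exceeds a large constant, the right side is at most $-cq^2T$.

Almost surely, $\mathcal L$ is differentiable at $\Theta_0$, with gradient $-\sum_tw_tz_t^T$, where $w_t$ is the unit vector along the residual. By symmetry of the noise, the conditional mean of $w_t$ has norm at most $q$. Thus (8) gives, in the Frobenius norm,
$$
\mathbb E\|\nabla\mathcal L(\Theta_0)\|_F\le C(qT+\sqrt T).
$$
With probability at least $0.9$, this norm is at most $CqT$. On both events, convexity shows that every minimizer satisfies
$$
-cq^2T\ge\mathcal L(\hat\Theta)-\mathcal L(\Theta_0)\ge-CqT\,\|\hat\Theta-\Theta_0\|,
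$$
so $\|\hat\Theta-\Theta_0\|\ge cs/T$. Finally, $\mathbb P(|S|>s)\le0.1$. Averaging over $S$ gives a fixed set with $|S|\le s$ for which the conclusion holds with probability at least $1/2$. ∎
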